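\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\operatorname{Reg}_T}

\title{A Short Regret Analysis for Multi-Armed Bandits\\ With Surrogate Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-armed bandit (MAB) problem, predictions from a machine learning model can lower the cost of exploration even when they are biased. Ji, Pan, Zhu and Lei showed this for their MLA-UCB algorithm. For jointly Gaussian true and surrogate rewards, they bounded its regret by an explicit multiple of $\log T$ plus a remainder of order $(\log T)^{5/6}$. We give a short, self-contained proof of their theorem. For each $n$, we bound the probability that a suboptimal arm is pulled more than $n$ times, and then we sum over $n$. The argument needs no tolerance parameter and no separate concentration events for the estimated mean and variances. For the same algorithm and under the same assumptions, it reduces the remainder to $O(\sqrt{\log T})$.
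\end{abstract}

\section{Introduction}

The multi-armed bandit (MAB) problem models a decision maker who learns the value of an action only by trying it. Upper confidence bound (UCB) algorithms balance exploration and exploitation by giving each arm an optimistic index and pulling the arm whose index is largest \cite{lai,auer}. Their regret grows logarithmically in the horizon $T$, with a constant that reflects how precisely the mean rewards can be estimated.

Side information can improve this precision. Ji, Pan, Zhu and Lei \cite{ji} study a setting where each reward comes with a \emph{surrogate reward}, such as the prediction of a pre-trained model, and where further surrogates are available offline. Their Machine Learning-Assisted UCB (MLA-UCB) algorithm uses the surrogates as control variates, without knowing their bias or any variance or correlation. Their main theorem shows that, with enough offline data, a surrogate with correlation $\rho$ multiplies the reward variance in the regret bound by essentially $1-\rho^2$.

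The proof in \cite{ji} passes through eleven auxiliary statements. It fixes a tolerance $\epsilon$, defines good events for the mean estimate and three variance statistics, and splits the pulls into four groups. The tolerance costs order $\epsilon\log T$ in one group and $\epsilon^{-2}\sqrt{\log T}$ in another. Balancing the two gives the remainder $(\log T)^{5/6}$. We show that most of these steps can be dropped, and that the bound improves when they are.

\subsection{Main contributions}

We prove Theorem 1 of \cite{ji} with the same algorithm, offline sample size condition and leading term, and with remainder $O(\sqrt{\log T})$. Their Corollary 1 follows as well.

Let $U_{k,n}(t)$ be the index of arm $k$ at round $t$ after $n$ pulls, and let $k^\star$ be the optimal arm, with mean $\mu^\star$. The index increases with $t$, and the $(n+1)$-st pull of an arm can only occur between rounds $n$ and $T$. Therefore
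\begin{equation}\label{eq:idea}
\text{arm $k$ is pulled more than $n$ times}\quad\Longrightarrow\quad U_{k,n}(T)\ge U_{k^\star,s}(n)\ \text{ for some } s.
\end{equation}
We separate the two sides by a threshold $\mu^\star-h_n$ that is \emph{chosen anew for each $n$}. Once $n$ passes the leading term of the bound, the typical value of $U_{k,n}(T)$ falls below $\mu^\star$, and we let the margin $h_n$ grow with this gap. The leading term thus appears exactly, and nothing has to be expanded or optimized afterwards.

Each side of \eqref{eq:idea} then needs one estimate. For the suboptimal arm, a fourth moment of the whole index replaces all the good events. For the optimal arm, we dominate the random variance inflation of the estimator by a single variable of mean $2$, and sum a geometric series.

\subsection{Related works}

The closest work is \cite{ji}, which contains the only earlier proof of the theorem that we know of. Its four-group decomposition follows the analysis of normal bandits with unknown variances in \cite{cowan}. We keep three ingredients from \cite{ji}: the exact distribution of the estimator and its variance statistics, a bound on Student quantiles, and the use of a shifted Gaussian tail on each of two error terms (their Lemma 5). All three are proved below, and no result of \cite{ji} or \cite{cowan} is assumed.

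Comparisons like \eqref{eq:idea} were used by Audibert, Munos and Szepesv\'ari \cite{ams} to study the tails of the regret. Kaufmann \cite{kaufmann} also uses a varying threshold, with a margin that shrinks over time. For a known variance bound and a known horizon, Ren and Zhang \cite{ren} avoid a fixed tolerance by conditioning on the smallest index of the optimal arm, and they prove an analogue of our Proposition \ref{prop:low}. Remainders of order $\sqrt{\log T}$ are known for one-parameter exponential families \cite{cappe}. Our contribution is to combine \eqref{eq:idea} with a growing margin and the two estimates described above.

More broadly, the estimator is an instance of prediction-powered inference \cite{ppi}, and its analysis by conditional regression is classical in the control variate literature \cite{lavenberg}. Bandits with control variates of known mean were studied in \cite{verma}. Recent work brings predictions and auxiliary observations to Gaussian process bandits \cite{chen,huang}.

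\section{Preliminaries}

\subsection{Standard MAB setting}

There are $K\ge2$ arms, and the $s$-th pull of arm $k$ returns a reward $R_{k,s}$ with mean $\mu_k$. The arm $k^\star$ with the largest mean $\mu^\star$ is unique, and $\Delta_k=\mu^\star-\mu_k$. Let $n_{k,t}$ count the pulls of arm $k$ before round $t$. The regret after $T$ rounds is
\[
\reg=\sum_{k\ne k^\star}\Delta_k\,n_{k,T+1}.
\]

\subsection{MAB with surrogate rewards}

We work in the model of \cite{ji}. Each reward $R_{k,s}$ is observed together with a surrogate $\hat R_{k,s}$. The pairs are independent, with
\begin{equation}\label{eq:model}
\begin{pmatrix}R_{k,s}\\ \hat R_{k,s}\end{pmatrix}\sim
\N\left(\begin{pmatrix}\mu_k\\ \tilde\mu_k\end{pmatrix},
\begin{pmatrix}\sigma_k^2&\rho_k\sigma_k\tilde\sigma_k\\ \rho_k\sigma_k\tilde\sigma_k&\tilde\sigma_k^2\end{pmatrix}\right),
\qquad \sigma_k,\tilde\sigma_k>0,\quad |\rho_k|<1.
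\end{equation}
Arm $k$ also has $N_k\ge0$ offline surrogates, which are i.i.d.\ $\N(\tilde\mu_k,\tilde\sigma_k^2)$ and independent of the online data. All parameters in \eqref{eq:model} are unknown. We write $b_k=\sigma_k\sqrt{1-\rho_k^2}$, and we omit the subscript $k$ when only one arm is involved.

Call $(G,V)$ a \emph{Student pair} with $d$ degrees of freedom if $G$ and $V\ge0$ are independent, $G\sim\N(0,1)$ and $dV^2\sim\chi^2_d$. Then $\tau_d=G/V$ has Student's distribution, and we denote its $1-\alpha$ quantile by $q_d(\alpha)$. In a ratio such as $\chi_1^2/\chi_d^2$, the two variables are independent.

\section{MLA-UCB: algorithm and regret analysis}

\subsection{Machine learning-assisted mean estimator}

Fix an arm and a deterministic $n\ge4$. Collect the first $n$ rewards and online surrogates in vectors $R,\hat R\in\mathbb R^n$, with averages $\E_n[R]$ and $\E_n[\hat R]$. Let $M$ be the average of all $n+N$ surrogates, online and offline, and put
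\[
x=\hat R-\E_n[\hat R]\one,\qquad D=\E_n[\hat R]-M,\qquad \hat\beta=\langle x,R\rangle/|x|^2,
\]
where $\one$ is the all-ones vector. The algorithm uses four statistics:
\begin{equation}\label{eq:stats}
\begin{aligned}
\hat\mu_n&=\E_n[R]-\hat\beta D, & Z_n&=1+\frac{nD^2}{|x|^2},\\
\hat\sigma_{R,n}^2&=\frac{|R-\E_n[R]\one|^2}{n-1},\qquad &
\hat\sigma_{\epsilon,n}^2&=\frac{|R-\E_n[R]\one-\hat\beta x|^2}{n-2}.
\end{aligned}
\end{equation}
These agree with the definitions in \cite[Section 3.1]{ji}, because $D$ is $N/(n+N)$ times the difference between the online and offline surrogate averages. The next proposition collects the distributional facts we need. They are due to \cite{ji}, and we derive them by writing $\hat\mu_n$ as one inner product.

\begin{proposition}\label{prop:law}
There are Student pairs $(G_1,V_1)$ and $(G_2,V_2)$, with $n-1$ and $n-2$ degrees of freedom, such that $(G_2,V_2)$ is independent of $Z_n$ and
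\[
\hat\mu_n-\mu=\frac{|\rho|\sigma}{\sqrt{n+N}}\,G_1+b\sqrt{\frac{Z_n}{n}}\,G_2,\qquad
\hat\sigma_{R,n}=\sigma V_1,\qquad \hat\sigma_{\epsilon,n}=bV_2.
\]
Moreover, $Z_n-1$ is stochastically dominated by $\chi_1^2/\chi_{n-1}^2$.
\end{proposition}

The two pairs may depend on each other. This causes no difficulty, since we only combine them by a union bound or a triangle inequality.

\subsection{MLA-UCB algorithm}

For $t\ge2$, let $\alpha_t=1/(2t\sqrt{\log t})<1/2$ and define the index
\begin{equation}\label{eq:index}
U_n(t)=\hat\mu_n+q_{n-2}(\alpha_t)\left(\frac{\hat\sigma_{R,n}}{\sqrt{n+N}}+\hat\sigma_{\epsilon,n}\sqrt{\frac{Z_n}{n}}\right).
\end{equation}
It is nondecreasing in $t$. The MLA-UCB algorithm of \cite{ji} runs as follows.
\begin{enumerate}
\item In the first $4K$ rounds, every arm receives four pulls.
\item In each round $t>4K$, an arm maximizing $U_{k,n_{k,t}}(t)$ is pulled.
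\end{enumerate}

We need two facts about the quantile. The first is classical \cite{ghosh}, and the second appears as Proposition 4 in \cite{ji}.

\begin{proposition}\label{prop:quantile}
For $t\ge2$ and integers $d\ge2$, the quantile $q_d(\alpha_t)$ is nonincreasing in $d$ and satisfies $q_d(\alpha_t)^2\le d\,(t^{2/(d-1)}-1)$.
\end{proposition}

We next state one estimate for each side of \eqref{eq:idea}. The first shows that the index is unlikely ever to fall far below the mean, whatever the offline sample size.

\begin{proposition}\label{prop:low}
For $t\ge2$ and $h>0$,
\[
\P\big(U_n(t)\le\mu-h\ \text{ for some } n\ge4\big)\le\frac{12\sigma^2}{h^2\,t\sqrt{\log t}}.
\]
\end{proposition}

The second shows that the index stays close to $\mu+w_n(t)$, where
\[
w_n(t)=q_{n-2}(\alpha_t)\left(\frac{\sigma}{\sqrt{n+N}}+\frac{b}{\sqrt n}\right)
\]
is the width in \eqref{eq:index} with each statistic replaced by its limit.

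\begin{proposition}\label{prop:moment}
There is a universal constant $C_0$ such that, for $t\ge2$ and $n\ge6$,
\[
\E\big[(U_n(t)-\mu-w_n(t))^4\big]\le \frac{C_0\,(\sigma+w_n(t))^4}{n^2}.
\]
\end{proposition}

\subsection{Regret analysis}

Combining these estimates with \eqref{eq:idea} gives the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and let $T\ge4K$. Suppose that for each $k\ne k^\star$ there is $\delta_k\in(0,1)$ with
\begin{equation}\label{eq:offline}
N_k\ge\frac1{\delta_k}\left(\frac{2\log T}{\log\big(1+\frac{\Delta_k^2}{24\sigma_k^2}\big)}+3\right).
\end{equation}
Then MLA-UCB satisfies
\[
\E[\reg]\le\sum_{k\ne k^\star}\frac{2\Delta_k\log T}{\log\Big(1+\frac{\Delta_k^2}{\sigma_k^2(\sqrt{1-\rho_k^2}+\sqrt{\delta_k})^2}\Big)}
+\sum_{k\ne k^\star}C_k\Delta_k\sqrt{\log T},
\]
where $C_k$ depends only on $\sigma_k/\Delta_k$ and $\sigma_{k^\star}/\Delta_k$.
\end{theorem}

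Since $\sqrt{\log T}\le(\log T)^{5/6}$, this contains Theorem 1 of \cite{ji}. The constant $C_k$ does not involve $\delta_k$, so we may let $\delta_k$ tend to zero as $T$ grows.

\begin{corollary}\label{cor:main}
Fix the parameters in \eqref{eq:model}, and suppose that $N_{\min}=\min_{k\ne k^\star}N_k$ satisfies $N_{\min}/\log T\to\infty$. Then, as $T\to\infty$,
\[
\E[\reg]\le\sum_{k\ne k^\star}\frac{2\Delta_k\log T}{\log\big(1+\frac{\Delta_k^2}{\sigma_k^2(1-\rho_k^2)}\big)}
+O\left(\sqrt{\log T}+\frac{(\log T)^{3/2}}{\sqrt{N_{\min}}}\right).
\]
\end{corollary}

The leading term matches the lower bound in \cite[Theorem 2]{ji}. Two offline sample sizes are worth noting.
\begin{enumerate}
\item If $N_{\min}=\Omega((\log T)^{4/3})$, the remainder is $O((\log T)^{5/6})$. This is Corollary 1 of \cite{ji}.
\item If $N_{\min}=\Omega((\log T)^2)$, the remainder is $O(\sqrt{\log T})$. When all $\rho_k$ vanish, the leading term is the one obtained without surrogates in \cite{cowan}, where the remainder is bounded by $O((\log T)^{3/4}\log\log T)$.
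\end{enumerate}

\section{Conclusion}

The regret bound for MLA-UCB follows from the monotonicity of its index, one lower tail bound and one fourth moment. Choosing the threshold separately for each pull count shortens the proof and reduces the remainder to $O(\sqrt{\log T})$. We do not know whether this order is sharp for MLA-UCB. It would also be natural to try the same count on the batched, non-Gaussian variant in \cite{ji}, which we have not treated.

\begin{thebibliography}{99}
\small
\bibitem{ppi} A.~N. Angelopoulos, J.~C. Duchi and T.~Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.
\bibitem{ams} J.-Y. Audibert, R.~Munos and Cs.~Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410:1876--1902, 2009.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
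\bibitem{cappe} O.~Capp\'e, A.~Garivier, O.-A. Maillard, R.~Munos and G.~Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Annals of Statistics}, 41:1516--1541, 2013.
\bibitem{chen} X.~J. Chen and Y.~Tong. Gaussian process bandit optimization with machine learning predictions and application to hypothesis generation. arXiv:2601.22315, 2026.
\bibitem{cowan} W.~Cowan, J.~Honda and M.~N. Katehakis. Normal bandits of unknown means and variances. \emph{Journal of Machine Learning Research}, 18(154):1--28, 2018. arXiv:1504.05823.
\bibitem{ghosh} B.~K. Ghosh. Some monotonicity theorems for $\chi^2$, $F$ and $t$ distributions with applications. \emph{Journal of the Royal Statistical Society, Series B}, 35:480--492, 1973.
\bibitem{huang} W.~Huang, Q.~Feng, R.~Zhu and C.~Hua. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737, 2026.
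\bibitem{ji} W.~Ji, Y.~Pan, R.~Zhu and L.~Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025. Numbering refers to the version of April 2026.
\bibitem{kaufmann} E.~Kaufmann. On Bayesian index policies for sequential resource allocation. \emph{Annals of Statistics}, 46:842--865, 2018.
\bibitem{lai} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.
\bibitem{lavenberg} S.~S. Lavenberg and P.~D. Welch. A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. \emph{Management Science}, 27:322--335, 1981.
\bibitem{ren} H.~Ren and C.-H. Zhang. On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279, 2024.
\bibitem{verma} A.~Verma and M.~K. Hanawal. Stochastic multi-armed bandits with control variates. \emph{Advances in Neural Information Processing Systems}, 34, 2021.
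\end{thebibliography}

\appendix
\section{Proof}

\subsection{Analysis of the estimator and the index}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{proof}[Proof of Proposition \ref{prop:law}]
An invertible affine change of the surrogates leaves \eqref{eq:stats} unchanged, so we may assume that they are standard normal and that $\rho\ge0$. Then $R=\mu\one+\rho\sigma\hat R+bY$, where $Y\sim\N(0,I_n)$ is independent of all surrogates. Put $v=\one/n-Dx/|x|^2$. Since $\langle v,\one\rangle=1$ and $\langle v,\hat R\rangle=M$,
\[
\hat\mu_n=\langle v,R\rangle=\mu+\rho\sigma M+b\langle v,Y\rangle,\qquad |v|^2=Z_n/n.
\]
The stated identities therefore hold with $G_1=\sqrt{n+N}\,M$, $V_1=\hat\sigma_{R,n}/\sigma$, $G_2=\langle v,Y\rangle/|v|$ and $V_2=\hat\sigma_{\epsilon,n}/b$.

The variable $M$ has the same covariance with every coordinate of $R$. By joint normality it is independent of $R-\E_n[R]\one$, so $(G_1,V_1)$ is a Student pair with $n-1$ degrees of freedom.

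Now condition on all surrogates. The vector $v$ lies in the plane spanned by $\one$ and $x$, while $\sqrt{n-2}\,V_2$ is the length of the projection of $Y$ onto the orthogonal complement of that plane. Thus $(G_2,V_2)$ is conditionally a Student pair with $n-2$ degrees of freedom. This law does not depend on the surrogates, so the pair is independent of $Z_n$.

Finally, $D\sim\N(0,\frac1n-\frac1{n+N})$ is a function of the online and offline surrogate averages, so it is independent of $x$. As $|x|^2\sim\chi^2_{n-1}$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quantile}]
For $z\ge0$ we have $\P(\tau_d>z)=\E\,\Phi(-z\sqrt{S_d})$, where $S_d$ is the average of $d$ independent $\chi_1^2$ variables. The function $y\mapsto\Phi(-z\sqrt y)$ is convex, and $S_{d+1}$ is the mean of its $d+1$ leave-one-out averages. Jensen's inequality gives $\P(\tau_{d+1}>z)\le\P(\tau_d>z)$, which is the first claim.

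The density of $\tau_d$ is $f(y)=f(0)(1+y^2/d)^{-(d+1)/2}$, with $f(0)=\E\sqrt{S_d/(2\pi)}\le1/\sqrt{2\pi}$. Take $z>0$ with $z^2=d(t^{2/(d-1)}-1)\ge\frac{2d}{d-1}\log t$. Then
\[
\P(\tau_d>z)\le\int_z^\infty\frac yz\,f(y)\,dy=\frac{d\,f(0)}{(d-1)\,z\,t}\le\sqrt{\frac{d}{\pi(d-1)}}\;\alpha_t\le\alpha_t.\qedhere
\]
\end{proof}

In the next two proofs, write $q=q_{n-2}(\alpha_t)>0$. Proposition \ref{prop:law} gives
\begin{equation}\label{eq:two}
U_n(t)-\mu=\frac{\sigma}{\sqrt{n+N}}\,\big(|\rho|G_1+qV_1\big)+b\sqrt{\frac{Z_n}{n}}\,\big(G_2+qV_2\big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:low}]
For $y,u\ge0$ we have $\varphi(y+u)\le e^{-u^2/2}\varphi(y)$, and integration gives $\Phi(-y-u)\le e^{-u^2/2}\Phi(-y)$. Both Student pairs have at least $n-2$ degrees of freedom, so by Proposition \ref{prop:quantile},
\begin{equation}\label{eq:shift}
\P(G_i+qV_i\le-u)=\E\,\Phi(-qV_i-u)\le e^{-u^2/2}\,\P(G_i/V_i\le-q)\le\alpha_te^{-u^2/2}.
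\end{equation}
Let $c=h^2/(8\sigma^2)$. If $U_n(t)\le\mu-h$, one of the two terms in \eqref{eq:two} is at most $-h/2$. If it is the first, then $G_1<0$ and so $G_1\le|\rho|G_1$. Using $N\ge0$ and $b\le\sigma$, we get
\[
G_1+qV_1\le-\sqrt{2cn}\qquad\text{or}\qquad G_2+qV_2\le-\sqrt{2cn/Z_n}.
\]
Apply \eqref{eq:shift}, conditionally on $Z_n$ in the second case. Every $Z_n$ with $n\ge4$ is stochastically dominated by $Z_*=1+\chi_1^2/\chi_3^2$, which has mean $2$. Since $\sum_{n\ge1}e^{-an}\le1/a$ for $a>0$,
\[
\sum_{n\ge4}\P(U_n(t)\le\mu-h)\le\alpha_t\,\E\sum_{n\ge4}\big(e^{-cn}+e^{-cn/Z_*}\big)\le\frac{3\alpha_t}{c}=\frac{12\sigma^2}{h^2\,t\sqrt{\log t}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moment}]
By \eqref{eq:two}, the difference $U_n(t)-\mu-w_n(t)$ equals
\[
\frac{|\rho|\sigma G_1}{\sqrt{n+N}}+\frac{b\sqrt{Z_n}\,G_2}{\sqrt n}
+\frac{q\sigma}{\sqrt{n+N}}\,(V_1-1)+\frac{qb}{\sqrt n}\Big((V_2-1)+(\sqrt{Z_n}-1)V_2\Big).
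\]
If $V_i$ has $d$ degrees of freedom, the standard chi-square moments give
\[
\E(V_i-1)^4\le\E(V_i^2-1)^4=\frac{12(d+4)}{d^3},\qquad
\E(\sqrt{Z_n}-1)^4\le\E(Z_n-1)^2\le\frac{3}{(n-3)(n-5)}.
\]
So $V_1-1$, $V_2-1$ and $\sqrt{Z_n}-1$ have $L^4$ norm $O(n^{-1/2})$, with universal constants. Recall that $Z_n$ is independent of $(G_2,V_2)$. The first two terms above therefore have $L^4$ norm $O(\sigma/\sqrt n)$, and the last two have $L^4$ norm $O(w_n(t)/\sqrt n)$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of regret upper bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $k\ne k^\star$ and omit it from the subscripts. Below, $C$ depends only on $\sigma/\Delta$ and $\sigma_{k^\star}/\Delta$, and may change between occurrences. Let $J=n_{k,T+1}$ and
\[
r=\sqrt{1-\rho^2}+\sqrt\delta\le2,\qquad
\ell=\frac{2\log T}{\log\big(1+\frac{\Delta^2}{\sigma^2r^2}\big)},\qquad m=\lceil\ell\rceil+1.
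\]
Then $2\le m\le\ell+2\le C\log T$. It suffices to show that $\E J\le m+C\sqrt{\log T}$.

\medskip\noindent\textbf{Step 1: the margin.}
Since $r\le2$, condition \eqref{eq:offline} gives $m\le\ell+2\le\gamma\delta N$, where
\[
\gamma=\max\left\{\frac23,\ \frac{\log(1+\Delta^2/(24\sigma^2))}{\log(1+\Delta^2/(4\sigma^2))}\right\}<1.
\]
Let $n=m+j$ with $j\ge j_0:=\lceil\sqrt m\,\rceil+3$, so that $n\ge6$ and $n-2\ge m$. By Proposition \ref{prop:quantile},
\[
q_{n-2}(\alpha_T)^2\le q_m(\alpha_T)^2\le m\,(T^{2/\ell}-1)=\frac{m\Delta^2}{\sigma^2r^2}.
\]
Also $\sigma/\sqrt{n+N}+b/\sqrt n\le\sigma r/\sqrt{\min\{n,\delta N\}}$. Hence
\[
\frac{w_n(T)^2}{\Delta^2}\le\max\Big\{\frac mn,\gamma\Big\}\le1-(1-\gamma)\frac jn.
\]
Using $\sqrt{1-y}\le1-y/2$, we obtain
\begin{equation}\label{eq:margin}
\mu+w_n(T)\le\mu^\star-2h_n,\qquad\text{where}\quad h_n=\frac{(1-\gamma)\Delta}{4}\cdot\frac jn.
\end{equation}

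\medskip\noindent\textbf{Step 2: the tail of $J$.}
If $J>n$, the $(n+1)$-st pull of arm $k$ occurs after the initialization, at a round $t$ with $n<t\le T$. With $s=n_{k^\star,t}\ge4$, the selection rule and the monotonicity of the index give
\[
U_{k,n}(T)\ge U_{k,n}(t)\ge U_{k^\star,s}(t)\ge U_{k^\star,s}(n).
\]
So either $U_{k,n}(T)\ge\mu^\star-h_n$, or $U_{k^\star,s}(n)\le\mu^\star-h_n$ for some $s\ge4$. By \eqref{eq:margin}, the first event implies $U_{k,n}(T)-\mu-w_n(T)\ge h_n$. We bound it by Markov's inequality and Proposition \ref{prop:moment}, and we bound the second event by Proposition \ref{prop:low}:
\[
\P(J>n)\le\frac{C_0(\sigma+\Delta)^4}{n^2h_n^4}+\frac{12\sigma_{k^\star}^2}{h_n^2\,n\sqrt{\log n}}
\le C\left(\frac{n^2}{j^4}+\frac{n}{j^2\sqrt{\log n}}\right)
\le C\left(\frac m{j^2}+\frac1{j\sqrt{\log j}}\right).
\]
The last inequality uses $n=m+j$ and $n^2\le2m^2+2j^2\le3mj^2$, which holds because $2\le m\le j^2$.

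\medskip\noindent\textbf{Step 3: summation.}
Bound the first $m+j_0$ tail probabilities by $1$, and compare the remaining sum with an integral:
\[
\E J=\sum_{n=0}^{T-1}\P(J>n)\le m+j_0+C\sum_{j_0\le j\le T}\left(\frac m{j^2}+\frac1{j\sqrt{\log j}}\right)
\le m+C\big(\sqrt m+\sqrt{\log T}\big).
\]
Since $m\le C\log T$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Choose $\delta_k$ so that \eqref{eq:offline} is an equality. Then $\delta_k=O(\log T/N_{\min})\to0$, so Theorem \ref{thm:main} applies for large $T$. The function $r\mapsto1/\log(1+\Delta_k^2/(\sigma_kr)^2)$ is smooth near $\sqrt{1-\rho_k^2}>0$. Deleting $\sqrt{\delta_k}$ from the leading term therefore changes it by $O(\sqrt{\delta_k}\log T)=O((\log T)^{3/2}/\sqrt{N_{\min}})$.
\end{proof}

\end{document}
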